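# Double-Scattering Channels with Jointly Gaussian Hops: Independence Asymptotically Minimizes the Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoydis, Couillet and Debbah derived a deterministic approximation $\bar I_N$ of the mutual information per receive antenna of the double-scattering multiple access channel with independent hops. We determine how far this result extends when the two hops keep their marginal laws but are coupled in an arbitrary jointly Gaussian way. We fix the noise power and the number of users, and assume proportional dimensions and bounded correlation and input covariance matrices. The ergodic mutual information minus $\bar I_N$ then lies between $c\Lambda_N-C/N$ and $C\Lambda_N+C/N$, where $\Lambda_N\ge0$ is an explicit function of the coupling. Hence $\bar I_N$ is always an asymptotic lower bound, and it is asymptotically exact if and only if $\Lambda_N\to0$. Independence is also asymptotically the worst case for products of any fixed number of centered, jointly Gaussian matrices with bounded normalized covariance. Examples show that the order $1/N$ is optimal, that joint Gaussianity cannot be dropped, and that the lower bound fails for linear MMSE detection.

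## I. Introduction

The double-scattering model [1] describes a multiple-input multiple-output (MIMO) channel by a product of two Gaussian matrices, one for each hop. The two matrices are usually taken to be independent. This is questionable when both hops cross the same environment. In backscatter links, for example, the forward and return channels can be strongly correlated [2].

The independent model is well understood in large dimensions. Müller [3] treated it without antenna correlation. Hoydis, Couillet and Debbah [4], [5] considered the correlated multiple access channel (MAC). They found deterministic approximations of the mutual information and of the signal-to-interference-plus-noise ratio (SINR) of the minimum-mean-square-error (MMSE) detector, together with a water-filling power allocation. For one user, Zhang and Song [6] showed that the error in the normalized ergodic mutual information is $O(N^{-2})$.

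Results on dependent factors mostly concern particular couplings. The scalar channel is studied in [7], where correlation is found to be beneficial in some regimes. Two matrices coupled through one correlation coefficient are analyzed in [8]–[10]. Powers of one i.i.d. matrix have the same limiting singular value law as independent products [11]. General Gaussian covariances are treated in [12] for a single hop, and linearization [13] with intrinsic freeness [14] describes the spectrum for a given coupling. These descriptions do not order different couplings. The Gaussian product inequality [15], [16] and its Wishart variants [17] do compare dependent and independent factors, but for products of scalars. The entries of a matrix product are sums in which cancellation can occur, and we will see that the exact matrix analogue is false.

We are not aware of a result that says for which couplings the formula of [4] remains valid, or in which direction it errs otherwise. Its proof conditions on one hop and treats the other as a Kronecker channel, so it uses independence from the first step.

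In this paper, we answer both questions for all jointly Gaussian couplings of the two hops. As in [4], the noise power and the number of users are fixed, the dimensions are proportional, and the deterministic matrices have bounded norms. We bound the error of the formula from below and above by constant multiples of one nonnegative quantity, up to $O(1/N)$. The formula is therefore the worst-case mutual information over all such couplings, up to $O(1/N)$. We extend the comparison with independent hops to any fixed number of centered Gaussian hops with bounded normalized covariance, and give examples that mark the limits of these statements.

Two ideas underlie the proofs. For two hops, the dependence enters the equation for the mean resolvent as a skew-Hermitian term, and such a term can only increase the determinant. For more hops, we expand the determinant into squared minors and replace the real Gaussian variables driving the channel by circular ones. This lowers every mean squared minor and makes the remaining dependence asymptotically irrelevant. The supporting tools are known: linearization [13], Gaussian integration by parts and the Poincaré inequality [18], interpolation along characteristics [19], concentration of determinants [20], and Hermite expansions [21].

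## II. System model

A receiver with $N$ antennas observes $K$ users with $n_1,\dots,n_K$ antennas:
$$y=\sum_{k=1}^K H_kx_k+n,\qquad H_k=\frac{1}{\sqrt{N_kn_k}}R_k^{1/2}W_{1,k}S_k^{1/2}W_{2,k}T_k^{1/2}.\tag{1}$$
The inputs $x_k\sim\mathcal{CN}(0,Q_k)$ and the noise $n\sim\mathcal{CN}(0,\rho I_N)$ are independent of each other and of the channel. The matrices $R_k,S_k,T_k$ are deterministic and positive semidefinite, and $W_{1,k}\in\mathbb C^{N\times N_k}$, $W_{2,k}\in\mathbb C^{N_k\times n_k}$ are random. With the channel known at the receiver, the mutual information per receive antenna is
$$I_N=\frac1N\log\det\Big(I+\frac1\rho\sum_kH_kQ_kH_k^{\mathsf H}\Big).$$

Put $V_k=Q_k^{1/2}T_kQ_k^{1/2}$. Let $(\bar g_k,g_k,\delta_k)_{k\le K}$ be the unique positive solution [4, Theorem 1] of
$$\begin{aligned}
\bar g_k&=\frac1{n_k}\operatorname{tr}V_k(I+g_kV_k)^{-1},\qquad g_k=\frac{\delta_k}{n_k}\operatorname{tr}S_kF_k,\\
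\delta_k&=\frac1{N_k}\operatorname{tr}R_k\Big(\rho I+\sum_l\frac{n_l\bar g_lg_l}{N_l\delta_l}R_l\Big)^{-1},
\end{aligned}\tag{2}$$
where $F_k=(I+\bar g_k\delta_kS_k)^{-1}$. The approximation of [4] is
$$\begin{aligned}
\bar I_N={}&\frac1N\log\det\Big(I+\frac1\rho\sum_k\frac{n_k\bar g_kg_k}{N_k\delta_k}R_k\Big)\\
&+\frac1N\sum_k\Big[\log\det F_k^{-1}+\log\det(I+g_kV_k)-2n_kg_k\bar g_k\Big].
\end{aligned}\tag{3}$$

## III. Main results

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and make two assumptions.

**A 1.** The ratios $N_k/N$ and $n_k/N$ lie in $[1/\kappa,\kappa]$. The matrices $R_k$, $S_k$ and $T_kQ_k$ are nonzero and have spectral norm at most $\kappa$.

**A 2.** The entries of $(W_{1,1},\dots,W_{1,K})$ are i.i.d. $\mathcal{CN}(0,1)$, and so are the entries of $(W_{2,1},\dots,W_{2,K})$. The real and imaginary parts of all these entries are jointly Gaussian.

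The cross-covariance between the two families is unrestricted, and one family may be a function of the other. We measure the coupling by
$$\Lambda_N=\frac1N\sum_{k=1}^K\|\Psi_k\|_F^2,\qquad 
\Psi_k=\frac{R_k^{1/2}\,\mathbb E\big[W_{1,k}S_k^{1/2}F_kW_{2,k}\big]\,T_k^{1/2}Q_k^{1/2}}{\sqrt{N_kn_k}}.\tag{4}$$
Thus $\Psi_k$ is the mean of the precoded channel of user $k$ after its scatterers have been reweighted by $F_k$. The first theorem shows that $\Lambda_N$ determines the order of the error.

**Theorem 1 (Mutual information).** Assume A 1 and A 2. There are constants $c,C>0$, depending only on $K,\kappa,\rho$, such that for every $N$
$$c\,\Lambda_N-\frac CN\ \le\ \mathbb EI_N-\bar I_N\ \le\ C\Lambda_N+\frac CN.\tag{5}$$
If $N\to\infty$ with $K,\kappa,\rho$ fixed, then $\liminf(I_N-\bar I_N)\ge0$ almost surely, and the following are equivalent:

- (i) $\Lambda_N\to0$;
- (ii) $\mathbb EI_N-\bar I_N\to0$;
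- (iii) $I_N-\bar I_N\to0$ almost surely.

*Remark III.1.* Statements (ii) and (iii) are the conclusions of [4, Theorem 2]. They hold for every jointly circularly symmetric coupling, since then $\Lambda_N=0$. This includes the reciprocal channel $W_{2,k}=W_{1,k}^{\mathsf T}$, and any second hop whose entries are a fixed rearrangement of those of the first.

*Remark III.2.* If every $S_k$ is a multiple of the identity, (i) reads $\frac1N\sum_k\|\mathbb EH_kQ_k^{1/2}\|_F^2\to0$. For general $S_k$, a zero channel mean is not sufficient, as Section IV shows.

Theorem 1 gives a max–min interpretation to the maximizer $\bar Q^*$ of $\bar I_N$ under the constraints $\frac1{n_k}\operatorname{tr}Q_k\le P_k$, which is the water-filling solution of [4, Theorem 3].

**Corollary 1 (Robust power allocation).** Let $\mathcal Q$ be the set of $Q=(Q_1,\dots,Q_K)$ that meet the power constraints and A 1. If $\bar Q^*\in\mathcal Q$, then
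$$\inf\mathbb EI_N(\bar Q^*)\ \ge\ \bar I_N(\bar Q^*)-\frac CN\ \ge\ \sup_{Q\in\mathcal Q}\ \inf\mathbb EI_N(Q)-\frac{2C}N,$$
where both infima run over all couplings satisfying A 2.

The same quantity controls the MMSE approximation of [4, Theorem 4], on average over the streams.

**Theorem 2 (SINR of the MMSE detector).** Assume A 1, A 2, $Q_k=I$ and $T_k=\operatorname{diag}(t_{k,1},\dots,t_{k,n_k})$. Let $\gamma_{k,j}$ be the MMSE output SINR of stream $j$ of user $k$. Then, with $C=C(K,\kappa,\rho)$,
$$\frac1N\sum_{k,j}\mathbb E|\gamma_{k,j}-t_{k,j}g_k|\le C\Big(\Lambda_N+\frac1N\Big)^{1/2}.$$
The same bound holds for $\mathbb E|\mathcal R_N-\bar{\mathcal R}_N|$, where
$$\mathcal R_N=\frac1N\sum_{k,j}\log(1+\gamma_{k,j}),\qquad\bar{\mathcal R}_N=\frac1N\sum_{k,j}\log(1+t_{k,j}g_k).$$

The comparison with independent hops needs neither the Kronecker structure nor the restriction to two hops. For $X=(X_1,\dots,X_L)$ with $X_i\in\mathbb C^{d_{i-1}\times d_i}$, define
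$$\Phi(X)=\log\det(I+PP^{\mathsf H}),\qquad P=X_1X_2\cdots X_L.$$

**Theorem 3 (Any number of hops).** Let $L\ge2$. Suppose that the real and imaginary parts of the entries of $X_1,\dots,X_L$ are centered and jointly Gaussian, that all $d_i\le bN$, and that
$$\mathbb E|\operatorname{tr}B^{\mathsf H}X_i|^2\le\frac bN\|B\|_F^2\quad\text{for all }i\text{ and all deterministic }B.\tag{6}$$
Let $\tilde X_1,\dots,\tilde X_L$ be independent, with $\tilde X_i$ distributed as $X_i$. Then, with $C=C(L,b)$,
$$\mathbb E\Phi(X)\ \ge\ \mathbb E\Phi(\tilde X)-C.$$
If also $\mathbb E[X_iBX_{i+1}]=0$ for all $B$ and all $i<L$, then $|\mathbb E\Phi(X)-\mathbb E\Phi(\tilde X)|\le C$.

Here $\Phi$ is not normalized and is typically of order $N$. Dependence can add order $N$ nats, but it can remove only a bounded number.

### A. The Rayleigh product channel

In this subsection, $K=1$, $n_1=N$, $N_1=S$, and $R_1,S_1,T_1,Q_1$ are identity matrices. Thus $H=W_1W_2/\sqrt{NS}$. For this channel we can also identify the best coupling.

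**Corollary 2 (Extreme couplings).** Under A 1 and A 2,
$$\bar I_N-\frac CN\le\mathbb EI_N\le\frac1N\mathbb E\log\det\Big(I+\frac{(W_1W_1^{\mathsf H})^2}{\rho NS}\Big).$$
Independent hops attain the lower bound within $2C/N$. The conjugate coupling $W_2=W_1^{\mathsf H}$ attains the upper bound.

The last theorem shows that several natural strengthenings of Theorem 1 are false.

**Theorem 4 (Limits of the bounds).** For the Rayleigh product channel, the following hold.

(i) *The order $1/N$ is optimal on both sides of (5).* Let $S=2N$ and $W_2=JW_1^{\mathsf T}$, where $J$ is real orthogonal with $J^2=\epsilon I$ and $\epsilon=\pm1$. Then $\Lambda_N=0$ and, for an absolute constant $C_0$,
$$\limsup_{N\to\infty}\Big|N(\mathbb EI_N-\bar I_N)-\frac\epsilon\rho\Big|\le\frac{C_0}{\rho^2}.$$
For $\rho>C_0$, the error thus has sign $\epsilon$ and order exactly $1/N$.

(ii) *The constant $C$ must depend on $\rho$.* In (i), take $\epsilon=-1$ and fix an odd $N$. Then $\mathbb EI_N-\bar I_N\to-\infty$ as $\rho\to0$.

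(iii) *Joint Gaussianity cannot be dropped.* For $S=2N$, there are uncorrelated matrices $W_1,W_2$, each with i.i.d. $\mathcal{CN}(0,1)$ entries, for which $I_N=0$ almost surely.

(iv) *The MMSE approximation is not a lower bound.* For $S=N$ and $W_2=W_1^{\mathsf H}$, as $\rho\to0$,
$$\lim_{N\to\infty}\mathbb E\mathcal R_N=\tfrac14\log\tfrac1\rho+O(1),\qquad\text{whereas}\qquad\bar{\mathcal R}_N=\tfrac13\log\tfrac1\rho+O(1).$$

## IV. Numerical examples

We first compare the two extreme couplings of the Rayleigh product channel with $S=N$. For independent hops, (2) reduces to $\bar g^3=\rho(1-\bar g)$, and
$$\bar I_N=-3\log\bar g-2(1-\bar g),\qquad\bar{\mathcal R}_N=-\log\bar g.$$
For $W_2=W_1^{\mathsf H}$, the limits are computed in the proof of Theorem 4 (iv):
$$I^+=2\operatorname{Re}(m-1-2\log m),\qquad\mathcal R^+=-\log\operatorname{Re}m,\qquad m=\frac{2}{1+\sqrt{1+4\mathrm i/\sqrt\rho}}.\tag{7}$$
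The table evaluates these closed forms in nats per antenna. The conjugate coupling raises the mutual information in every row, but it lowers the MMSE sum-rate at 20 and 30 dB.

| $1/\rho$ | $\bar I_N$ | $I^+$ | $\bar{\mathcal R}_N$ | $\mathcal R^+$ |
|---|---|---|---|---|
| 0 dB | 0.511 | 0.715 | 0.382 | 0.470 |
| 10 dB | 1.588 | 1.872 | 0.934 | 0.962 |
| 20 dB | 3.228 | 3.496 | 1.609 | 1.510 |
| 30 dB | 5.203 | 5.410 | 2.336 | 2.077 |

The second example shows that the gain need not come from additional received power. Take $K=1$, $n_1=N$, $N_1=3N$, $R_1=T_1=Q_1=I$, and
$$S_1=\operatorname{diag}(4I_N,I_{2N}),\qquad W_2=\operatorname{diag}(I_N,-I_{2N})W_1^{\mathsf H}.$$
Then $\mathbb EH=0$ and $\mathbb E[H_{ij}\overline{H_{kl}}]=\frac2N1_{\{i=k,\,j=l\}}$, exactly as for independent hops. However,
$$\Lambda_N=\frac43\Big(\frac1{1+\beta}-\frac1{1+4\beta}\Big)^2,$$
where $\beta=\bar g_1\delta_1>0$ does not depend on $N$. By Theorem 1, $\liminf(\mathbb EI_N-\bar I_N)>0$ for every $\rho>0$.

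## V. Conclusion

In the regime of [4], the deterministic approximation of the mutual information is a lower bound, up to $O(1/N)$, for every jointly Gaussian coupling of the two hops. It is asymptotically exact precisely when $\Lambda_N\to0$. The comparison with independent hops extends to any fixed number of hops under (6). For more than two hops we have given only a sufficient condition for asymptotic equality. We have also not determined the best dependence of the constants on $\rho$.

## VI. Appendix

### A. Preliminaries

We work in the setting of Theorem 3. The constants $c,C>0$ depend only on $L$, $b$ and the stated norm bounds, and may change from line to line. For a real standard Gaussian vector $\xi$, we use integration by parts, the Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$, and the bound $\mathbb Ee^{f-\mathbb Ef}\le e^{\ell^2/2}$ for real $\ell$-Lipschitz $f$ [22].

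Consider matrices with $2L\times2L$ blocks, where the indices $2i-1$ and $2i$ have sizes $d_{i-1}$ and $d_i$. Define two such matrices by their nonzero blocks:

- $Z$ has $X_i$ at $(2i-1,2i)$ and $-X_i^{\mathsf H}$ at $(2i,2i-1)$, for $i\le L$.
- $M$ has $I$ at $(1,1)$ and $(2L,2L)$. For $i<L$, it has $-I$ at $(2i,2i+1)$ and $I$ at $(2i+1,2i)$.

For $L=2$,
$$M+Z=\begin{pmatrix}I&X_1&0&0\\-X_1^{\mathsf H}&0&-I&0\\0&I&0&X_2\\0&0&-X_2^{\mathsf H}&I\end{pmatrix}.$$

Write $X_i=\sum_\alpha\xi_\alpha X_{i,\alpha}$ and $Z=\sum_\alpha\xi_\alpha Z_\alpha$, with deterministic coefficients and i.i.d. real standard Gaussian $\xi_\alpha$. Each $Z_\alpha$ is skew-Hermitian. By (6) and the triangle inequality,
$$\sum_\alpha|\operatorname{tr}BZ_\alpha|^2=\mathbb E|\operatorname{tr}BZ|^2\le\frac CN\|B\|_F^2.\tag{8}$$
In particular, $u^{\mathsf H}Zv$ is Gaussian with variance at most $C/N$ for unit vectors $u,v$. A union bound over $1/4$-nets of cardinality at most $e^{CN}$ gives
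$$\mathbb P(\|Z\|>r)\le e^{-cNr^2}\qquad(r\ge C).\tag{9}$$
Every moment of $\|Z\|$ is therefore bounded.

Define the linear map $\eta(B)=\sum_\alpha Z_\alpha BZ_\alpha^{\mathsf H}$, which equals $\mathbb E[ZBZ^{\mathsf H}]$ for deterministic $B$. It satisfies $\operatorname{tr}A\eta(B)=\operatorname{tr}B\eta(A)$. By (9), it is bounded by $C$ in both the spectral and the Frobenius norm.

For a linear map $\theta$ on matrices, let $|\theta|^2$ be the sum of the squared moduli of its coefficients. The coefficients of $\eta$ are a rearrangement of the entries of the covariance matrix of $\operatorname{vec}Z$. That matrix has order at most $CN^2$ and, by (8), norm at most $C/N$. Hence $|\eta|\le C$.

Call $B$ *local* if its only nonzero blocks are on the diagonal or at positions $(2i,2i+1)$ and $(2i+1,2i)$. For local $B$, the only nonzero blocks of $\eta(B)$ are
$$\begin{aligned}
\eta(B)_{2i-1,2i-1}&=\mathbb E[X_iB_{2i,2i}X_i^{\mathsf H}],&\eta(B)_{2i,2i}&=\mathbb E[X_i^{\mathsf H}B_{2i-1,2i-1}X_i],\\
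\eta(B)_{2i-1,2i+2}&=-\mathbb E[X_iB_{2i,2i+1}X_{i+1}],&\eta(B)_{2i+2,2i-1}&=-\mathbb E[X_{i+1}^{\mathsf H}B_{2i+1,2i}X_i^{\mathsf H}].
\end{aligned}\tag{10}$$
Let $\tilde Z$ and $\tilde\eta$ be built in the same way from $\tilde X$. For local $B$, the matrix $\tilde\eta(B)$ is the block-diagonal part of $\eta(B)$.

**Lemma 1.** Let $D\succeq0$ be block diagonal. Then $\det(M+D+Z)>0$, and $G=(M+D+Z)^{-1}$ satisfies
$$\|G\|\le C(1+\|D\|)(1+\|Z\|)^{2L},\qquad G_{pp}\succeq0,\qquad G_{pq}^{\mathsf H}=(-1)^{p+q}G_{qp}.$$
For $D=0$, we have $\log\det(M+Z)=\Phi(X)$ and $G_{2L,2L}=(I+P^{\mathsf H}P)^{-1}$.

*Proof.* Put $A=M+D+Z$. Suppose that $Av=w$ with $\|v\|=1$ and $\|w\|=\varepsilon\le1$. Then
$$\|v_1\|^2+\|v_{2L}\|^2+v^{\mathsf H}Dv=\operatorname{Re}v^{\mathsf H}w\le\varepsilon.$$
Hence $v_1$, $v_{2L}$ and $w'=w-Dv$ have norm at most $2\sqrt{(1+\|D\|)\varepsilon}$. For $i<L$, block rows $2i$ and $2i+1$ read
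$$v_{2i+1}=-X_i^{\mathsf H}v_{2i-1}-w'_{2i},\qquad v_{2i}=w'_{2i+1}-X_{i+1}v_{2i+2}.$$
They determine the odd blocks from $v_1$ and the even blocks from $v_{2L}$. Thus $1\le C(1+\|Z\|)^L\sqrt{(1+\|D\|)\varepsilon}$, which proves invertibility and the norm bound.

With $\Pi=\operatorname{diag}((-1)^pI)$, we have $\Pi A\Pi=A^{\mathsf H}$. This gives the symmetry of $G$ and shows that $\det A$ is real. The determinant does not vanish on the segment from $M$ to $A$, and $\det M=1$, so it is positive. The blocks $G_{pp}$ are Hermitian, and they are positive semidefinite because $G+G^{\mathsf H}=G(A+A^{\mathsf H})G^{\mathsf H}\succeq0$.

For $D=0$, the principal submatrix on the blocks $\{2,3\}$ has determinant one. Its Schur complement has the same form as $M+Z$, with the pair $X_1,X_2$ replaced by the single factor $-X_1X_2$. Repeating this step leads to $\left(\begin{smallmatrix}I&\pm P\\\mp P^{\mathsf H}&I\end{smallmatrix}\right)$ and proves the last two claims. ∎

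Lemma 1 and (9) justify every differentiation under an expectation below. For $D=0$, Lemma 1 and (8) also give
$$\|\nabla_\xi\Phi\|^2=\sum_\alpha|\operatorname{tr}GZ_\alpha|^2\le C(1+\|Z\|)^{4L},\qquad\text{so}\qquad\operatorname{Var}\Phi\le C.\tag{11}$$

**Lemma 2.** In Lemma 1, let $D$ be deterministic with $\|D\|\le C$. Put $\bar G=\mathbb EG$ and $G^\circ=G-\bar G$. For every matrix $B$ and every linear map $\theta$ with $|\theta|\le C$,
$$\operatorname{Var}(\operatorname{tr}BG)\le\frac CN\|B\|_F^2,\qquad\mathbb E\|\theta(G^\circ)\|_F^2\le\frac CN,\qquad|\mathbb E\operatorname{tr}G\theta(G)-\operatorname{tr}\bar G\theta(\bar G)|\le C.\tag{12}$$
For $D=0$,
$$(M+\eta(\bar G))\bar G=I+\Xi,\qquad\|\Xi\|_F\le CN^{-1/2}.\tag{13}$$

*Proof.* We have $\partial_\alpha G=-GZ_\alpha G$. By the Poincaré inequality and (8), $\operatorname{Var}(\operatorname{tr}BG)\le\frac CN\mathbb E\|GBG\|_F^2$, which gives the first bound. Applying it to each entry of $\theta(G)$ and summing gives the second. Applying it to each entry of $G$ gives $\mathbb E\|G^\circ\|_F^2\le CN$. The third bound follows from the Cauchy–Schwarz inequality for $\mathbb E\operatorname{tr}G^\circ\theta(G^\circ)$.

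Integration by parts gives $\mathbb E[ZG]=\mathbb E[\eta(G)G]$. Taking expectations in $(M+Z)G=I$ yields (13) with $\Xi=-\mathbb E[\eta(G^\circ)G]$. Finally, $\|\Xi\|_F^2\le\mathbb E\|\eta(G^\circ)\|_F^2\,\mathbb E\|G\|^2\le C/N$. ∎

**Lemma 3.** Let $\Sigma\succeq0$ be deterministic and block diagonal, with $\|\Sigma\|\le C$. Put $\Gamma=(M+\Sigma)^{-1}$ and $\Theta=\eta(\Gamma)-\Sigma$. Then
$$\|\mathbb E(M+Z)^{-1}-\Gamma\|_F\le C(\|\Theta\|_F+N^{-1/2}),$$
$$\Big|\mathbb E\Phi(X)-\log\det(M+\Sigma)+\tfrac12\operatorname{tr}\Gamma(\Sigma-\Theta)\Big|\le C(1+\|\Theta\|_F^2).$$

*Proof.* For $u\in[0,1]$, put $A_u=M+(1-u)\Sigma+\sqrt u\,Z$, $G_u=A_u^{-1}$ and $\Delta_u=\mathbb EG_u-\Gamma$. Lemmas 1 and 2 apply to $A_u$, and $\Delta_0=0$. Integration by parts gives
$$\frac{d\Delta_u}{du}=\mathbb E\big[G_u(\Sigma-\eta(G_u))G_u\big]=-\mathbb E\big[G_u\big(\Theta+\eta(\Delta_u)+\eta(G_u^\circ)\big)G_u\big].$$
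The right side has Frobenius norm at most $C(\|\Theta\|_F+\|\Delta_u\|_F+N^{-1/2})$. By Grönwall's inequality, $\|\Delta_u\|_F\le C(\|\Theta\|_F+N^{-1/2})$ for all $u$. This proves the first claim.

Similarly, by (12) and the symmetry of $\eta$,
$$\begin{aligned}
\frac d{du}\mathbb E\log\det A_u&=-\mathbb E\operatorname{tr}G_u\Sigma+\tfrac12\mathbb E\operatorname{tr}G_u\eta(G_u)\\
&=-\tfrac12\operatorname{tr}\Gamma(\Sigma-\Theta)+\operatorname{tr}\Delta_u\Theta+\tfrac12\operatorname{tr}\Delta_u\eta(\Delta_u)+O(1).
\end{aligned}$$
The last three terms are $O(1+\|\Theta\|_F^2)$. Integration over $u$ proves the second claim. ∎

### B. Proof of Theorem 1 and Corollary 1

*Step 1: Identification of $\bar I_N$.* Take $L=2$ and
$$X_1=\Big[\frac{R_k^{1/2}W_{1,k}S_k^{1/2}}{\sqrt{\rho N_k}}\Big]_{k\le K}\ \text{(a block row)},\qquad X_2=\operatorname{diag}\Big(\frac{W_{2,k}T_k^{1/2}Q_k^{1/2}}{\sqrt{n_k}}\Big)_{k\le K}.$$
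Then $\Phi(X)=NI_N$. Since $\|V_k\|\le\|T_kQ_k\|$, the hypotheses of Theorem 3 hold with $b=b(K,\kappa,\rho)$. Let $\Sigma$ have the diagonal blocks
$$\Sigma_1=\frac1\rho\sum_k\frac{n_k\bar g_kg_k}{N_k\delta_k}R_k,\quad\Sigma_2=\operatorname{diag}(\delta_kS_k),\quad\Sigma_3=\operatorname{diag}(\bar g_kI_{N_k}),\quad\Sigma_4=\operatorname{diag}(g_kV_k).$$
By (2), $\bar g_k\le\kappa$, $\delta_k\le\kappa^2/\rho$ and $g_k/\delta_k\le\kappa^3$, so $\|\Sigma\|\le C$. The matrix $\Gamma=(M+\Sigma)^{-1}$ is local. With $F=\operatorname{diag}(F_k)$, its blocks are
$$\Gamma_{11}=(I+\Sigma_1)^{-1},\qquad\begin{pmatrix}\Gamma_{22}&\Gamma_{23}\\\Gamma_{32}&\Gamma_{33}\end{pmatrix}=\begin{pmatrix}\Sigma_3F&F\\-F&\Sigma_2F\end{pmatrix},\qquad\Gamma_{44}=(I+\Sigma_4)^{-1}.$$
Insert these blocks into (10) and use $\mathbb E[WBW^{\mathsf H}]=(\operatorname{tr}B)I$ for standard Gaussian $W$. Equations (2) then give $\tilde\eta(\Gamma)=\Sigma$. They also give $\operatorname{tr}\Gamma_{pp}\Sigma_p=\sum_kn_kg_k\bar g_k$ for each $p=1,\dots,4$. Comparing with (3),
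$$\log\det(M+\Sigma)-\tfrac12\operatorname{tr}\Gamma\Sigma=N\bar I_N.$$

*Step 2: The upper bound.* Let $\zeta=\eta-\tilde\eta$. By (10), $\zeta(\Gamma)$ is skew-Hermitian and supported on the blocks $(1,4)$ and $(4,1)$, with
$$\zeta(\Gamma)_{14}=-\mathbb E[X_1FX_2]=-\rho^{-1/2}[\Psi_1,\dots,\Psi_K].$$
Therefore $\operatorname{tr}\Gamma\zeta(\Gamma)=0$, and $\lambda:=\|\zeta(\Gamma)\|_F$ satisfies $\lambda^2=2N\Lambda_N/\rho$.

Take $\tilde X$ independent of $X$. For $t\in[0,1]$, the pair $X^{(t)}=\sqrt t\,X+\sqrt{1-t}\,\tilde X$ satisfies (6) and has the covariance map $\tilde\eta+t\zeta$. Let $\phi(t)=\mathbb E\Phi(X^{(t)})$, let $G_t$ be the corresponding inverse in Lemma 1 with $D=0$, and let $\bar G_t=\mathbb EG_t$. Lemma 3 with $\Theta=t\zeta(\Gamma)$ gives
$$|\phi(t)-N\bar I_N|\le C(1+t^2\lambda^2),\qquad\|\bar G_t-\Gamma\|_F\le C(t\lambda+N^{-1/2}).\tag{14}$$
At $t=1$, this is the upper bound in (5).

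*Step 3: The sign of $\phi'$.* By integration by parts and (12),
$$\phi'(t)=\tfrac12\mathbb E\operatorname{tr}G_t\zeta(G_t)=\tfrac12\operatorname{tr}\bar G_t\zeta(\bar G_t)+O(1).$$
Conjugation by $\operatorname{diag}(I,-I,-I,I)$ fixes $M$ and replaces $X^{(t)}$ by $-X^{(t)}$, which has the same law. Hence $\bar G_t=G^{\rm out}+G^{\rm in}$, where the two parts are supported on the blocks $\{1,4\}^2$ and $\{2,3\}^2$. The maps $\tilde\eta$ and $\zeta$ exchange these two supports. On the outer blocks, define
$$B_t=I+\tilde\eta(G^{\rm in}),\qquad\Omega_t=\zeta(G^{\rm in}).$$
The symmetry of $\zeta$ gives $\phi'(t)=\operatorname{tr}G^{\rm out}\Omega_t+O(1)$.

The matrix $G^{\rm in}$ is local. By (10) and Lemma 1, $I\preceq B_t\preceq CI$, and $\Omega_t$ is skew-Hermitian with $\|\Omega_t\|\le C$. In particular, $\|(B_t+t\Omega_t)^{-1}\|\le1$. The outer part of (13) is
$$(B_t+t\Omega_t)G^{\rm out}=I+\Xi^{\rm out}.$$
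Since $\|\Xi^{\rm out}\|_F\|\Omega_t\|_F\le C$ and $\phi'$ is real,
$$\phi'(t)=\operatorname{Re}\operatorname{tr}(B_t+t\Omega_t)^{-1}\Omega_t+O(1)=\sum_j\frac{t\omega_j^2}{1+t^2\omega_j^2}+O(1).$$
Here $\mathrm i\omega_j$ are the eigenvalues of the skew-Hermitian matrix $B_t^{-1/2}\Omega_tB_t^{-1/2}$. They satisfy $|\omega_j|\le C$ and $\sum_j\omega_j^2\ge c\|\Omega_t\|_F^2$. Thus
$$\phi'(t)\ge ct\|\Omega_t\|_F^2-C\qquad(0<t<1).\tag{15}$$

*Step 4: The lower bound.* The outer part of $\Gamma$ is block diagonal, so $\zeta$ annihilates it. Hence (14) gives $\|\Omega_t-\zeta(\Gamma)\|_F\le C(t\lambda+N^{-1/2})$. There is therefore a constant $t_0\in(0,1)$ such that $\|\Omega_t\|_F^2\ge\lambda^2/8-C$ for $t\le t_0$.

Use this bound in (15) on $(0,t_0)$, and use $\phi'\ge-C$ on $(t_0,1)$. We obtain $\phi(1)-\phi(0)\ge c\lambda^2-C$. By (14), $\phi(0)\ge N\bar I_N-C$, which completes the proof of (5).

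*Step 5: The remaining claims.* By (11), $\operatorname{Var}I_N\le C/N^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $I_N-\mathbb EI_N\to0$ almost surely. The asymptotic statements now follow from (5).

The first inequality of Corollary 1 is the lower bound in (5). For the second, the independent coupling has $\Lambda_N=0$. Hence $\inf\mathbb EI_N(Q)\le\bar I_N(Q)+C/N\le\bar I_N(\bar Q^*)+C/N$ for every $Q\in\mathcal Q$. ∎

### C. Proof of Theorem 2

Let $G=(M+Z)^{-1}$ and $\Gamma$ be as in the previous proof. Let $l$ be the row, within block 4, that corresponds to stream $(k,j)$. Lemma 1 and the usual expression of the MMSE SINR give
$$G_{ll}=\frac1{1+\gamma_{k,j}},\qquad\Gamma_{ll}=\frac1{1+t_{k,j}g_k},$$
where the subscripts now denote scalar entries. Since $\gamma_{k,j}\le\|Z\|^4$ and $t_{k,j}g_k\le C$,
$$|\gamma_{k,j}-t_{k,j}g_k|\le C(1+\|Z\|^4)\,|G_{ll}-\Gamma_{ll}|.$$
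By (12) and (14), $\sum_l\mathbb E|G_{ll}-\Gamma_{ll}|^2\le C(1+N\Lambda_N)$. The Cauchy–Schwarz inequality gives the first claim. The second follows because $\log(1+x)$ is 1-Lipschitz on $[0,\infty)$. ∎

### D. Proof of Theorem 3

Let $z_\alpha$ be i.i.d. $\mathcal{CN}(0,1)$, and put $X_i^c=\sum_\alpha z_\alpha X_{i,\alpha}$. The tuple $X^c$ satisfies (6). It gives the same values as $X$ in the first line of (10), and it gives zero in the second line.

*Step 1: $|\mathbb E\Phi(X^c)-\mathbb E\Phi(\tilde X)|\le C$.* Let $\bar G=\mathbb E(M+\tilde Z)^{-1}$. Fix $i$, and conjugate by the matrix that is $I$ on the blocks $p\le2i-1$ and $-I$ on the others. This fixes $M$ and changes only the sign of $\tilde X_i$, which preserves the law of $\tilde X$. As this holds for every $i$, the matrix $\bar G$ is local.

By (10) and Lemma 1, $\Sigma=\tilde\eta(\bar G)$ is block diagonal, positive semidefinite and bounded. The matrix $\Gamma=(M+\Sigma)^{-1}$ is local, and (13) gives $\|\bar G-\Gamma\|_F\le CN^{-1/2}$.

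The covariance maps of $X^c$ and $\tilde X$ agree on local matrices. Lemma 3 thus applies to both tuples with the same $\Sigma$, $\Gamma$ and $\Theta=\tilde\eta(\Gamma-\bar G)$, and $\|\Theta\|_F\le C$. This proves the claim. If $\mathbb E[X_iBX_{i+1}]=0$ for all $B$ and $i$, the argument applies to $X$ in place of $X^c$ and proves the last statement of the theorem.

*Step 2: $\mathbb Ee^{\Phi(X)}\ge\mathbb Ee^{\Phi(X^c)}$.* By the Cauchy–Binet formula, $\det(I+PP^{\mathsf H})$ is the sum of the squared moduli of all minors of $P$, including the empty minor. A minor of order $r$ is a homogeneous polynomial
$$p(\xi)=\sum_{|\beta|=rL}p_\beta\xi^\beta,$$
and the corresponding minor for $X^c$ is $p(z)$.

Expand $p(\xi)$ in the products $\mathrm{He}_\beta(\xi)$ of monic Hermite polynomials, which are orthogonal with squared norms $\beta!$. For $|\beta|=rL$, the coefficient of $\mathrm{He}_\beta$ is $p_\beta$. The monomials $z^\beta$ are also orthogonal with squared norms $\beta!$. Therefore
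$$\mathbb E|p(\xi)|^2\ge\sum_{|\beta|=rL}\beta!\,|p_\beta|^2=\mathbb E|p(z)|^2.$$
Summing over the minors proves the claim.

*Step 3: $\log\mathbb Ee^{\Phi(X)}\le\mathbb E\Phi(X)+C$.* We have $0\le\Phi\le bN\log(1+\|Z\|^{2L})$. Let $\mathcal B=\{\xi:\|Z\|\le r_0\}$. By (9), for a sufficiently large integer $r_0=r_0(L,b)$,
$$\mathbb E[e^\Phi1_{\xi\notin\mathcal B}]\le\sum_{j\ge r_0}\big(1+(j+1)^{2L}\big)^{bN}e^{-cNj^2}\le1.$$
The set $\mathcal B$ is convex. By (11), $\Phi$ is $C$-Lipschitz on $\mathcal B$, where it takes values in $[0,CN]$. Extend it from $\mathcal B$ to a $C$-Lipschitz function $\hat\Phi$ on the whole space with values in $[0,CN]$. Then
$$\mathbb E\hat\Phi\le\mathbb E\Phi+CN\,\mathbb P(\xi\notin\mathcal B)\le\mathbb E\Phi+C.$$
Gaussian concentration gives $\mathbb Ee^\Phi\le1+\mathbb Ee^{\hat\Phi}\le1+e^{\mathbb E\Phi+C}$. Since $\Phi\ge0$, the claim follows.

Combining the three steps with Jensen's inequality,
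$$\mathbb E\Phi(X)+C\ \ge\ \log\mathbb Ee^{\Phi(X)}\ \ge\ \log\mathbb Ee^{\Phi(X^c)}\ \ge\ \mathbb E\Phi(X^c)\ \ge\ \mathbb E\Phi(\tilde X)-C.\qquad∎$$

### E. Proof of Corollary 2

The lower bound and its attainment follow from (5). Put $A=(\rho NS)^{-1/4}W_1$ and $B=(\rho NS)^{-1/4}W_2$, and let $\wedge^r$ denote the $r$th compound matrix. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}
e^{NI_N}=\sum_r\|(\wedge^rA)(\wedge^rB)\|_F^2&\le\sum_r\|\wedge^r(A^{\mathsf H}A)\|_F\,\|\wedge^r(BB^{\mathsf H})\|_F\\
&\le\Big[\det\big(I+(A^{\mathsf H}A)^2\big)\det\big(I+(BB^{\mathsf H})^2\big)\Big]^{1/2}.
\end{aligned}$$
The two determinants have the same law, and equality holds for $B=A^{\mathsf H}$. Taking logarithms and expectations completes the proof. ∎

### F. Proof of Theorem 4

(i) The coupling is jointly circularly symmetric, so $\Lambda_N=0$. For $\tau\in[0,1]$, let $W_2=\tau JW_1^{\mathsf T}+\sqrt{1-\tau^2}\,W'$, where $W'$ is an independent standard Gaussian matrix. Then $\mathbb E\big[[W_2]_{ai}\overline{[W_1]_{jb}}\big]=\tau J_{ab}1_{\{i=j\}}$.

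Put $f=NI_N$, $A=(I+HH^{\mathsf H}/\rho)^{-1}$ and $B=(I+H^{\mathsf H}H/\rho)^{-1}$. The matrix $H$ is holomorphic in the entries of $W_1,W_2$. For any two entries $p,q$, the Wirtinger derivatives therefore satisfy
$$\partial_p\bar\partial_qf=\rho^{-1}\operatorname{tr}\big[A(\partial_pH)B(\partial_qH)^{\mathsf H}\big].$$
Integration by parts gives
$$\frac{d\,\mathbb Ef}{d\tau}=2\operatorname{Re}\sum_{i,a,b}J_{ab}\,\mathbb E\,\partial_{[W_1]_{ib}}\bar\partial_{[W_2]_{ai}}f=\frac{2}{\rho NS}\operatorname{Re}\mathbb E\operatorname{tr}\big[(W_1^{\mathsf H}A)^{\mathsf T}JW_2B\big].$$
If $A$ and $B$ are replaced by $I$, the expected trace becomes $\epsilon\tau NS$. Both matrices are contractions within $\|H\|^2/\rho$ of $I$. The replacement thus changes the expected trace by at most
$$\frac2\rho\mathbb E\big[\|H\|^2\|W_1\|_F\|W_2\|_F\big]\le\frac{C_0NS}{2\rho},$$
where $C_0$ is absolute by (9).

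Integrating over $\tau$ shows that $\mathbb Ef|_{\tau=1}-\mathbb Ef|_{\tau=0}$ is within $C_0/\rho^2$ of $\epsilon/\rho$. For one user with independent hops, identity correlations, fixed $\rho$ and proportional dimensions, [6, Theorem 1] gives $\mathbb Ef|_{\tau=0}=N\bar I_N+O(1/N)$. This proves (i).

(ii) Here $J^{\mathsf T}=-J$, so $H^{\mathsf T}=-H$. For odd $N$, the rank of $H$ is at most $N-1$. Hence $N\mathbb EI_N\le(N-1)\log\frac1\rho+O(1)$ as $\rho\to0$.

For $S=2N$, (2) gives $\delta=\bar g/(2\rho)$ and $\bar g^2(1+\bar g)=2\rho(1-\bar g)$. The first and third determinants in (3) each contribute $-\log\bar g$, and the second contributes a nonnegative amount. Thus $\bar I_N\ge-2\log\bar g-2\ge\log\frac1{2\rho}-2$, which proves (ii).

(iii) Let $[U_1,U_2]$ be a Haar unitary matrix of order $2N$, split into two blocks of $N$ columns. Independently, let $A_1,A_2$ be independent $N\times N$ complex Wishart matrices with $2N$ degrees of freedom and identity covariance. Put $W_1=A_1^{1/2}U_1^{\mathsf H}$ and $W_2=U_2A_2^{1/2}$. By the polar decomposition, each is a standard Gaussian matrix. They are uncorrelated because their joint law is invariant under $W_2\mapsto-W_2$. Finally, $W_1W_2=0$.

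(iv) Now $H=W_1W_1^{\mathsf H}/N$, whose spectrum converges to the Marchenko–Pastur law $\mu$ with ratio one. For $\operatorname{Re}x\ge0$,
$$m(x):=\int\frac{d\mu(s)}{1+xs}=\frac2{1+\sqrt{1+4x}},\qquad\int\log(1+xs)\,d\mu(s)=m(x)-1-2\log m(x).$$
Take $x=\mathrm i/\sqrt\rho$. Since $1+s^2/\rho=|1+xs|^2$, we get $\mathbb EI_N\to I^+$ as in (7).

By permutation invariance, the diagonal entries of $(I+H^2/\rho)^{-1}$ have a common mean, which tends to $\operatorname{Re}m(x)>0$. Their variances are $O(1/N)$ by (12), and they lie in $[(1+\|H\|^2/\rho)^{-1},1]$. By (9), their logarithms converge in mean. Hence $\mathbb E\mathcal R_N\to-\log\operatorname{Re}m(x)$.

As $\rho\to0$, we have $\operatorname{Re}m(x)\sim\rho^{1/4}/\sqrt2$. On the other hand, $\bar{\mathcal R}_N=-\log\bar g$ with $\bar g^3=\rho(1-\bar g)$, so $\bar g\sim\rho^{1/3}$. ∎
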